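# A TALE OF ONE TAIL: A TELESCOPING PROOF OF REGRET TRANSFER IN REGRET-BASED POST-TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regret-minimization fine-tuning (RMFT) repeatedly trains a language model on its own lowest-regret trajectories. A recent theorem bounds the regret of the resulting policy by an initial lower-tail mean plus a weighted sum of Wasserstein residuals. Its proof constructs an ideal selection process and uses the stability and composition properties of selection to control the distance to that process. We prove the same theorem, with the same constants and arbitrary atoms and ties, without the ideal process or either property. Lower-tail means of the deployed policies, taken at suitable levels, telescope, and the only estimate needed is $\int_0^t f\le\int_0^1|f|$. We also prove a stronger form of the accompanying finite-sample theorem without the Dvoretzky–Kiefer–Wolfowitz inequality. Finally, we show that the transfer bound is sharp, while its finite-sample consequence can be improved: the amplification of sampling error can be replaced by its square root.

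## 1 INTRODUCTION

Large Language Models (LLMs) often explore poorly in sequential decision problems (Krishnamurthy et al. (2024)). RMFT, proposed in Park et al. (2025), addresses this by sampling rollouts in each scenario, keeping the fraction $\alpha$ with the lowest regret, and fine-tuning on what is kept. The fitted policy need not reproduce the selected behavior, and its errors carry into later iterations.

In Anonymous (2026), the authors quantify this effect. Their main result, Theorem 3.1, bounds deployed regret after $J$ iterations. It is proved by comparing the entire deployed regret law with the law that error-free selection would have produced. The conclusion, however, concerns one number, which suggests a question: *Can the bound be obtained by following a single scalar through the iterations?*

We show that it can, and give two complements. First, we prove the transfer theorem by following the mean of the best $\alpha^{J-j}$ fraction of trajectories at iteration $j$. The complete proof, including atoms and ties, is Appendix A.1, and it uses no other result of either paper. Second, we give an elementary proof of the finite-sample residual bound, with smaller constants. Third, we show that the transfer bound is attained, and use the telescoping sum to obtain a smaller sampling term.

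### 1.1 Related Work

#### 1.1.1 Selection Followed by Imitation

Refitting a distribution to its best samples goes back at least to the cross-entropy method (Rubinstein (1999)), which was recently adapted to LLM agents in de Vries et al. (2026). The authors in Brandfonbrener et al. (2021) analyze one step of quantile-filtered imitation and express its gain as a Wasserstein distance. Closest to this paper is Anonymous (2026), which contains the only earlier proof of the transfer theorem that we know. The theorem, the selection operator with ties, and the separation of fitting, scoring, and sampling errors are due to that work. So is the quantile identity (10), which we reprove.

#### 1.1.2 Tail Means and Their Concentration

Averages of a quantile function over a tail are known as conditional value-at-risk or expected shortfall (Rockafellar & Uryasev (2000); Acerbi & Tasche (2002)). Their Lipschitz continuity in Wasserstein distance is standard (Prashanth & Bhat (2019)), and the inequality in (11) is the one-line proof of that fact. Evaluating each local error by its effect on the final objective is also a familiar device, used for example in the performance difference lemma (Kakade & Langford (2002)). Our observation is that these two ideas suffice for the transfer theorem once the tail level changes with the iteration.

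For finite samples, Anonymous (2026) uses the sharp Dvoretzky–Kiefer–Wolfowitz inequality of Massart (1990), for which shorter proofs were given in Reeve (2024) and Le Boudec (2026). We avoid uniform control of the empirical CDF altogether, using the convexity argument for dependent averages from Hoeffding (1963). The one-sided rate $(hL)^{-1/2}$ for estimating a level-$h$ tail mean from $L$ samples, which we rederive for Section 4.2, appears in Brown (2007).

## 2 Regret laws and elite selection

### 2.1 Scenarios, policies, and quantiles

We work in the setting of Anonymous (2026). A scenario $s\sim\rho$ and an admissible policy $\theta$ determine a trajectory law $P_\theta^s$, measurably in $s$. Each trajectory has a jointly measurable regret $\overline R_s(\tau)\in[0,1]$. In a contextual bandit with horizon $T$, this is the average gap between the best mean reward and that of the chosen action, but any measurable score in $[0,1]$ is allowed. For a sequence of policies $\theta_0,\theta_1,\dots$, we write $\nu_j^s$ for the law of $\overline R_s$ under $P_{\theta_j}^s$.

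A law $\nu$ on $[0,1]$ has CDF $F_\nu$ and quantiles $q_u(\nu)=\inf\{y:F_\nu(y)\ge u\}$ for $0<u\le1$. Right-continuity gives

$$q_u(\nu)\le y\iff F_\nu(y)\ge u. \tag{1}$$

Hence $q_U(\nu)$ has law $\nu$ for uniform $U$, and the mean of $\nu$ is $\int_0^1q_u(\nu)\,\mathrm du$. By (1), the bounded function $(s,u)\mapsto q_u(\nu_j^s)$ is measurable, so $\mathbb E_s$ commutes with integration in $u$. As in the original statement, the Wasserstein distance is the area between the two graphs:

$$W_1(\nu,\xi)=\int_0^1|q_u(\nu)-q_u(\xi)|\,\mathrm du=\int_0^1|F_\nu(y)-F_\xi(y)|\,\mathrm dy. \tag{2}$$

### 2.2 Keeping an exact fraction

Fix $\alpha\in(0,1)$. Let $P$ be a trajectory law with regret law $\nu$, and put $c=q_\alpha(\nu)$. Since $P(\overline R<c)\le\alpha\le P(\overline R\le c)$, some $\kappa\in[0,1]$ makes

$$\mathsf T_\alpha P(\mathrm d\tau)=\frac{\mathbf 1\{\overline R(\tau)<c\}+\kappa\,\mathbf 1\{\overline R(\tau)=c\}}{\alpha}\,P(\mathrm d\tau) \tag{3}$$

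a probability law. This is the elite law, and $\mathsf B_\alpha\nu$ denotes the law of $\overline R$ under it. Selection is carried out within each scenario.

## 3 From lower-tail means to deployed regret

In this section we state the two theorems and explain what their new proofs remove. All proofs appear in Appendix A. The deployed regret, the averaged quantile function, and the transfer residual are

$$r_j=\mathbb E_{s,\tau\sim P^s_{\theta_j}}[\overline R_s(\tau)],\qquad A_j(u)=\mathbb E_s[q_u(\nu_j^s)],\qquad d_j=\mathbb E_s\big[W_1(\nu_{j+1}^s,\mathsf B_\alpha\nu_j^s)\big]. \tag{4}$$

### 3.1 The finite-iteration bound

The following is the main theorem of Anonymous (2026), with its hypotheses and conclusion unchanged.

**Theorem 3.1** (Regret transfer). *Every sequence of admissible policies and every integer $J\ge0$ satisfy*

$$r_J\le\frac1{\alpha^J}\int_0^{\alpha^J}A_0(u)\,\mathrm du+\sum_{j=0}^{J-1}\alpha^{-(J-1-j)}d_j. \tag{5}$$

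The proof follows the lower-tail mean

$$m_j(t)=\frac1t\int_0^tA_j(u)\,\mathrm du,\qquad 0<t\le1. \tag{6}$$

The left side of (5) is $m_J(1)$, and the first term on the right is $m_0(\alpha^J)$. Writing out the definitions gives $m_{j+1}(t)-m_j(\alpha t)\le d_j/t$. Summing along

$$m_J(1),\quad m_{J-1}(\alpha),\quad m_{J-2}(\alpha^2),\quad\dots,\quad m_0(\alpha^J)$$

then gives the theorem.

Table 1 compares the two arguments. The original proof is already short, but it needs an auxiliary process, a lemma on the selection operator, and three separate estimates. The last of those estimates compares two means. Comparing tail means at each iteration instead makes the other two estimates, and the process they control, unnecessary.

Table 1: Ingredients of the two proofs of Theorem 3.1.

| Ingredient | Anonymous (2026) | Appendix A.1 |
|---|---|---|
| Quantile identity $q_u(\mathsf B_\alpha\nu)=q_{\alpha u}(\nu)$ | Yes | Yes |
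| Mean as a quantile integral, substitution, Fubini | Yes | Yes |
| Ideal laws $\mathsf B_{\alpha^j}\nu_0^s$ and a recursion for the distance to them | Yes | No |
| Composition law $\mathsf B_\alpha^j=\mathsf B_{\alpha^j}$ | Yes | No |
| Lipschitz bound for $\mathsf B_\alpha$ in $W_1$ | Yes | No |
| Triangle inequality for $W_1$ | Yes | No |
| Passage from $W_1$ to a scalar | Comparison of means | $\int_0^tf\le\int_0^1\lvert f\rvert$ |

### 3.2 Finite samples without a uniform deviation bound

Now let $\rho$ be uniform on $M$ fixed scenarios, and let $\alpha=k/L$. Iteration $j$ draws $L$ rollouts in scenario $s$, with true regrets $R_{j,s,\ell}$ and arbitrary scores $Z_{j,s,\ell}\in[0,1]$. It keeps $k$ rollouts with the smallest scores, breaking ties in any way. Writing $\widetilde\nu_{j,s}$ for the empirical law of their true regrets, we set

$$e_j^{\rm fit}=\frac1M\sum_sW_1(\nu_{j+1}^s,\widetilde\nu_{j,s}),\qquad e_j^{\rm score}=\frac1{ML}\sum_{s,\ell}|Z_{j,s,\ell}-R_{j,s,\ell}|. \tag{7}$$

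**Theorem 3.2** (Residuals from finite samples). *Let $J_{\max}\ge1$ and $\delta\in(0,1)$. Suppose that, given the past, the rollouts of iteration $j$ in each scenario $s$ are i.i.d. from $P^s_{\theta_j}$. Then, with probability at least $1-\delta$, all $j<J_{\max}$ satisfy*

$$d_j\le e_j^{\rm fit}+\frac1\alpha\sqrt{\frac{\log(2J_{\max}/\delta)}{2L}}+\frac1\alpha e_j^{\rm score}. \tag{8}$$

This implies Theorem 3.2 of Anonymous (2026), which has $\log(2MJ_{\max}/\delta)$ in the second term and $2/\alpha$ in the third. No independence between scenarios is assumed.

## 4 Sharpness and the cost of sampling

In this section we show that (5) cannot be improved using only the quantities it contains, and that the equality behind it yields more when the errors come from sampling. Neither result is needed for Theorem 3.1.

### 4.1 Equality with two actions

**Proposition 4.1** (The transfer bound is attained). *Let $J\ge1$, and let $a,b_0,\dots,b_{J-1}\ge0$ satisfy $a+\sum_j\alpha^{-(J-1-j)}b_j\le1$. In a bandit with one scenario, one round, and two actions, there are policies with $m_0(\alpha^J)=a$ and $d_j=b_j$ for all $j<J$ for which (5) is an equality.*

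Like Theorem 3.1, this concerns arbitrary admissible sequences. It does not assert that a particular fitting algorithm produces them.

### 4.2 Sampling error in the relevant tail

At iteration $j$, the telescoping sum involves only the lowest $\alpha^{J-j}$ fraction of $\nu_j^s$. The empirical CDF fluctuates less in this tail, which leads to the following bound.

**Proposition 4.2** (Square-root amplification). *Under the sampling assumptions of Theorem 3.2, fix $J\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$r_J\le m_0(\alpha^J)+\sum_{j=0}^{J-1}\left[\frac{\alpha e_j^{\rm fit}+e_j^{\rm score}}{\alpha^{J-j}}+\sqrt{\frac{2\log(2J/\delta)}{\alpha^{J-j}L}}\right]. \tag{9}$$

For fixed $\alpha$ and up to logarithms, inserting (8) into (5) gives a sampling term of order $\alpha^{-J}/\sqrt L$. In (9) it is of order $\alpha^{-J/2}/\sqrt L$. The required sample size is still exponential in $J$, and the fitting errors must still be controlled separately.

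## 5 Conclusion

In this paper, we proved the regret-transfer theorem for RMFT by a telescoping sum of lower-tail means. The argument involves only consecutive deployed policies and contains one estimate. The finite-sample theorem follows from Hoeffding's lemma and convexity. The resulting transfer constants are optimal for general residuals, while sampling errors are amplified less than those constants suggest.

## AI Use Statement

This paper was written by an AI system. Its proofs have not been checked by a proof assistant.

## SUPPLEMENTARY MATERIAL

Appendix A.1 is the whole proof of the main theorem. Appendices A.2–A.4 prove the complementary results in the order stated.

## A PROOFS

### A.1 The transfer theorem by telescoping

*Proof of Theorem 3.1.* Let $\nu$ be a regret law, $c=q_\alpha(\nu)$, and $0<u\le1$. For $y<c$, definition (3) gives $F_{\mathsf B_\alpha\nu}(y)=F_\nu(y)/\alpha$. For $y\ge c$, it gives $F_{\mathsf B_\alpha\nu}(y)=1$, and we also have $F_\nu(y)\ge\alpha$. In both cases, $F_{\mathsf B_\alpha\nu}(y)\ge u$ exactly when $F_\nu(y)\ge\alpha u$. Thus

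$$q_u(\mathsf B_\alpha\nu)=q_{\alpha u}(\nu). \tag{10}$$

Substitution in (6) gives $m_j(\alpha t)=t^{-1}\int_0^tA_j(\alpha u)\,\mathrm du$. Therefore, for $0<t\le1$,

$$m_{j+1}(t)-m_j(\alpha t)=\frac1t\,\mathbb E_s\int_0^t\big[q_u(\nu_{j+1}^s)-q_u(\mathsf B_\alpha\nu_j^s)\big]\,\mathrm du\le\frac{d_j}t, \tag{11}$$

because $\int_0^tf\le\int_0^1|f|$. Take $t=\alpha^{J-1-j}$ and sum over $0\le j<J$. The left side telescopes to $m_J(1)-m_0(\alpha^J)$, and $m_J(1)=r_J$. This is (5). □

### A.2 Sampling and scoring errors

We use Hoeffding's lemma (Hoeffding (1963)): if $X$ takes values in $[0,1]$, then $\mathbb E\,e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/8}$ for every real $\lambda$. The next lemma is the convexity argument from the same paper, in the form we need.

**Lemma A.1** (Averaging exponential moments). *Let $D(s,y)$ be a bounded, jointly measurable family of random variables, and let $v>0$. Suppose $\mathbb E\,e^{\lambda D(s,y)}\le2e^{v\lambda^2/2}$ for all $s$, all $y\in[0,1]$, and all $\lambda>0$. Then, for $\eta\in(0,1)$, with probability at least $1-\eta$,*

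$$\overline D:=\mathbb E_s\int_0^1D(s,y)\,\mathrm dy\le\sqrt{2v\log(2/\eta)}.$$

*Proof.* Jensen's inequality gives $e^{\lambda\overline D}\le\mathbb E_s\int_0^1e^{\lambda D(s,y)}\,\mathrm dy$, so $\mathbb E\,e^{\lambda\overline D}\le2e^{v\lambda^2/2}$. For $x>0$, Markov's inequality with $\lambda=x/v$ gives $\mathbb P(\overline D>x)\le2e^{-x^2/(2v)}$. □

*Proof of Theorem 3.2.* Fix $j$, and let $\xi_s$ be the empirical law of all $L$ true regrets in scenario $s$. We drop the indices $j,s$ from $R$ and $Z$. Let $I$ be the selected set, let $I^*$ index $k$ smallest true regrets, and put $\sigma_\ell=\mathbf 1\{\ell\in I\}-\mathbf 1\{\ell\in I^*\}$.

By (10), $q_u(\mathsf B_\alpha\xi_s)$ is the $\lceil ku\rceil$-th smallest of all the regrets. The quantile $q_u(\widetilde\nu_{j,s})$ is the $\lceil ku\rceil$-th smallest among those in $I$, so it is at least as large. The absolute value in (2) can thus be dropped. Since the choice of $I$ gives $\sum_\ell\sigma_\ell Z_\ell\le0$,

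$$W_1(\widetilde\nu_{j,s},\mathsf B_\alpha\xi_s)=\frac1k\sum_\ell\sigma_\ell R_\ell\le\frac1k\sum_\ell\sigma_\ell(R_\ell-Z_\ell)\le\frac1k\sum_\ell|R_\ell-Z_\ell|.$$

The triangle inequality and (7) now yield

$$\mathbb E_sW_1(\nu_{j+1}^s,\mathsf B_\alpha\xi_s)\le e_j^{\rm fit}+\alpha^{-1}e_j^{\rm score}. \tag{12}$$

Next, let $F_s$ and $G_s$ be the CDFs of $\nu_j^s$ and $\xi_s$. By (10) and (2),

$$W_1(\mathsf B_\alpha\xi_s,\mathsf B_\alpha\nu_j^s)=\frac1\alpha\int_0^\alpha|q_u(\xi_s)-q_u(\nu_j^s)|\,\mathrm du\le\frac1\alpha\int_0^1|G_s(y)-F_s(y)|\,\mathrm dy. \tag{13}$$

Condition on the past. Then $G_s(y)$ is an average of $L$ independent indicators with mean $F_s(y)$. Hoeffding's lemma and $e^{|x|}\le e^x+e^{-x}$ give

$$\mathbb E\,e^{\lambda|G_s(y)-F_s(y)|}\le2e^{\lambda^2/(8L)}.$$

Apply Lemma A.1 with $v=1/(4L)$ and $\eta=\delta/J_{\max}$. The scenario average of (13) is then at most the middle term of (8), except with conditional probability at most $\delta/J_{\max}$. The same probability bound holds unconditionally. Adding (12) by the triangle inequality and taking a union bound over $j<J_{\max}$ proves (8). □

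### A.3 Attaining the bound

*Proof of Proposition 4.1.* Give the two actions rewards $1$ and $0$, and write $t_j=\alpha^{J-1-j}$. For $0\le j\le J$, let policy $j$ choose the better action with probability

$$p_j=\alpha^{J-j}\Big(1-a-\sum_{i<j}b_i/t_i\Big)\in[0,\alpha^{J-j}].$$

Then $q_u(\nu_j)=\mathbf 1\{u>p_j\}$, and (10) gives $q_u(\mathsf B_\alpha\nu_j)=\mathbf 1\{u>p_j/\alpha\}$. For $j<J$, we have $p_j/\alpha\le1$ and $p_j/\alpha-p_{j+1}=b_j$, so $d_j=b_j$. Finally,

$$m_0(\alpha^J)=1-p_0/\alpha^J=a,\qquad r_J=1-p_J=a+\sum_{j<J}b_j/t_j.\qquad\square$$

### A.4 Concentration in the lower tail

*Proof of Proposition 4.2.* Fix $j<J$, put $t=\alpha^{J-1-j}$ and $h=\alpha t$, and keep the notation of Appendix A.2. Add and subtract $q_u(\mathsf B_\alpha\xi_s)$ inside the integral in (11). Using (12) and (10), we obtain

$$m_{j+1}(t)-m_j(h)\le\frac{\alpha e_j^{\rm fit}+e_j^{\rm score}}h+\frac1h\,\mathbb E_s\int_0^h\big[q_u(\xi_s)-q_u(\nu_j^s)\big]\,\mathrm du. \tag{14}$$

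By (1) and Fubini's theorem, every law $\nu$ on $[0,1]$ satisfies $\int_0^hq_u(\nu)\,\mathrm du=\int_0^1[h-\min\{F_\nu(y),h\}]\,\mathrm dy$. With $p=p(s,y)=\min\{F_s(y),h\}$, the integral in (14) therefore equals

$$\int_0^1\big[p-\min\{G_s(y),h\}\big]\,\mathrm dy\le\int_0^1D(s,y)\,\mathrm dy,\qquad D(s,y)=\max\{p-G_s(y),0\}.$$

Given the past, $LG_s(y)$ is binomial with success probability $F_s(y)\ge p$. For $\lambda>0$,

$$\mathbb E\,e^{\lambda(p-G_s(y))}=e^{\lambda p}\big[1-F_s(y)(1-e^{-\lambda/L})\big]^L\le\exp\!\big(Lp\,[e^{-\lambda/L}-1+\lambda/L]\big)\le e^{h\lambda^2/(2L)}.$$

Here we used $1-x\le e^{-x}\le1-x+x^2/2$ for $x\ge0$, together with $p\le h$. It follows that

$$\mathbb E\,e^{\lambda D(s,y)}\le1+e^{h\lambda^2/(2L)}\le2e^{h\lambda^2/(2L)}.$$

Lemma A.1, with $v=h/L$ and $\eta=\delta/J$, bounds the last term of (14) by $\sqrt{2\log(2J/\delta)/(hL)}$, except with probability at most $\delta/J$. Take a union bound and sum (14) over $j<J$. The left side telescopes to $r_J-m_0(\alpha^J)$, which proves (9). □
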